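# A Short Existence Proof for Schedule-based Transit Equilibrium with Implicit Priority

Claude

*Autonomous unpublished manuscript*

## Abstract

When transit vehicles fill up, boarding priority decides who travels on them. Feng et al. (2026) identified the equilibria of the implicit-priority model of Nguyen et al. (2001) with the solutions of a nonlinear complementarity problem (NCP), and argued existence by truncating that problem. We obtain an equilibrium directly, by one application of Kakutani's theorem to the route flows. The argument has no multipliers, no truncation and no approximating problems. We also give short proofs of the equivalence and of the solvability of the refined, arc-level NCP.

We assume that costs are continuous and positive on all nonnegative flows, and that a class whose demand is partly unserved by a capacity-respecting flow has an available route. Feng et al. state their assumptions for feasible flows only, but apply them at flows not known to be feasible. Two examples show that their statements fail if the assumptions are confined to feasible flows.

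## 1 Introduction

On a crowded bus or metro line, a passenger can use a run only if room is left after those already on board and those ahead in the queue. Passengers choose their routes and starting times with this in mind, and their choices determine the room left for others. A model of this interaction is useful only if it has an equilibrium.

### 1.1 Challenges

Nguyen et al. (2001) express boarding priority through the *available capacity* of a route. At equilibrium, nobody can move to a cheaper route whose available capacity is positive. The routes open to a passenger therefore change discontinuously with the flow.

Without hard capacities, existence follows by applying the theorem of Kakutani (1941) to best responses. This is the method of Nash (1950), extended to nonatomic games by Schmeidler (1973) and recently used for paid priority lanes by Li et al. (2026). The obvious adaptation sends everyone to a cheapest available route, but that correspondence need not have a closed graph.

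Earlier work has taken other paths. Harks et al. (2024) treat a related model with on-board priority and fixed starting times. Following Bernstein and Smith (1994), they approximate discontinuous costs by continuous ones and pass to a limit.

For Nguyen et al.'s model itself, the only existence proof we know is that of Feng et al. (2026). They first show that equilibria correspond to solutions of an NCP in three blocks of variables (their Proposition 1 and Theorem 1). In the manner of Aashtiani and Magnanti (1981), they then bound these variables, add three blocks of multipliers, and show by three separate arguments that the multipliers vanish (their Proposition 2). For their arc-level NCP they repeat the construction, with an induction along each boarding queue (their Proposition 5).

### 1.2 Our contributions

We show that the best-response method works after one change. Instead of prescribing a cheapest available route, we forbid a route when its available capacity is negative or when some available route is strictly cheaper. Both prohibitions are strict inequalities, so the graph is closed. A cheapest available route escapes both, so a response exists.

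With continuous costs, this gives an equilibrium whenever unserved passengers always have an available route (Theorem 2). The proof uses flows alone and does not pass through the NCP. For positive costs, the equivalence with the NCP reduces to one formula (Theorem 1). Under both sets of hypotheses, the same method solves the arc-level NCP without an induction (Theorem 3). Kakutani's theorem is the only result used without proof.

Our hypotheses differ from the wording of Feng et al. in the set of flows on which they are imposed. Section 3.3 shows that a correction is necessary, and that our proof covers every case their argument covers.

### 1.3 Organization

Section 2 recalls the model. Section 3 proves equivalence and existence and then examines the assumptions. Section 4 treats the arc-level formulation, and Section 5 concludes.

## 2 Nguyen et al.'s Model

### 2.1 Problem setting

**Event–activity graph.** The timetable is represented by a finite directed graph. A *riding arc* $e$ is the movement of one vehicle between consecutive stops, and has capacity $u_e\ge0$. It is the only arc leaving the corresponding departure event.

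The dwelling, boarding and transfer arcs entering that event are called *priority arcs*, and we say that they *feed* $e$. They are totally ordered by $\preceq$, with the dwelling arc first and the others in order of arrival at the stop. Departure events at the end of a run lie on no route and are discarded.

**Routes and flows.** A *class* $k$ consists of an origin–destination (OD) pair and a desired arrival window. It has a demand $d_k\ge0$ and a finite nonempty set $\mathcal R_k$ of routes, the paths from its origin to its destination. A route includes the choice of starting time. Routes are labeled by class, so the sets $\mathcal R_k$ are disjoint. We write $\mathcal A_r$ for the nonempty set of priority arcs on route $r$.

A *flow* is a vector $f=(f_r)\ge0$, and route $r$ is *used* if $f_r>0$. The cost of $r$ is $c_r(f)$, and $x_a$ denotes the total flow on an arc $a$. The feasible set $\mathcal F$ consists of the flows satisfying

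$$\sum_{r\in\mathcal R_k}f_r=d_k\quad\text{for every class }k,\tag{1}$$

$$x_e\le u_e\quad\text{for every riding arc }e.\tag{2}$$

We also use the polytope of *partial flows*, on which capacities are not imposed:

$$\mathcal P=\Big\{f\ge0:\ \sum_{r\in\mathcal R_k}f_r\le d_k\text{ for every class }k\Big\}.$$

A class is *fully served* if its equation in (1) holds.

### 2.2 User equilibrium with implicit priority

Let the priority arc $A$ feed $e$. The available capacities of $A$ and of a route $r$ are

$$q_A(f)=u_e-\sum_{A'\text{ feeds }e,\ A'\preceq A}x_{A'},\qquad Q_r(f)=\min_{A\in\mathcal A_r}q_A(f).$$

Both are continuous and nonincreasing in $f$. Route $r$ is *available* if $Q_r(f)>0$.

**Definition 1.** A flow $f\in\mathcal F$ is a *user equilibrium with implicit priority* (UEIP) if no used route costs more than an available route of the same class.

Feng et al. require instead that $f_r=0$ whenever the available capacities of the cheaper routes have a positive sum. This is the same condition, since all $Q_s$ are nonnegative on $\mathcal F$ by Lemma 1 below.

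## 3 Analysis of Nguyen et al.'s Model

We use the following two assumptions.

**Assumption 1.** Each cost $c_r$ is continuous and positive on the set of all flows.

**Assumption 2.** If $f\in\mathcal P$ satisfies (2), then every class that is not fully served has an available route.

The priority order enters the three theorems only through the next lemma. The device of looking at the last loaded arc also appears within Feng et al.'s existence proof.

**Lemma 1.** *If a flow satisfies (2), then $q_A\ge0$ for every priority arc $A$. Conversely, if $Q_r\ge0$ for every used route $r$, then the flow satisfies (2).*

*Proof.* The load $x_e$ is the sum of the loads on the arcs feeding $e$. Hence $q_A\ge u_e-x_e$ for each such arc $A$, which gives the first claim. For the second, we may assume $x_e>0$. Let $A$ be the last arc feeding $e$ that carries flow, and let $r$ be a used route through $A$. Then $u_e-x_e=q_A\ge Q_r\ge0$. ∎

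### 3.1 The complementarity formulation

Write $0\le a\perp b\ge0$ for $a,b\ge0$ and $ab=0$. The route-level NCP of Feng et al. asks for $(f,\mu,V)$ such that, for all $k$ and $r\in\mathcal R_k$,

$$0\le f_r\ \perp\ c_r(f)+V_r-\mu_k\ge0,\tag{3a}$$

$$0\le\mu_k\ \perp\ \sum_{s\in\mathcal R_k}f_s-d_k\ge0,\tag{3b}$$

$$0\le V_r\ \perp\ Q_r(f)\ge0.\tag{3c}$$

**Theorem 1 (Equivalence).** *Suppose the costs are positive on all flows. A pair $(f,\mu)\ge0$ extends to a solution of (3) if and only if $f\in\mathcal F$ and, for all $k$ and $r\in\mathcal R_k$,*

$$c_r(f)\ge\mu_k\ \text{ if $r$ is available},\qquad c_r(f)\le\mu_k\ \text{ if $r$ is used}.\tag{4}$$

*Consequently, the flows occurring in solutions of (3) are exactly the UEIP flows.*

*Proof.* Let (3) hold. An available route has $V_r=0$, and a used route has $c_r=\mu_k-V_r$, so (3a) gives (4). Lemma 1 and (3c) give (2). A class carrying more than $d_k$ would have a used route $r$, and then $\mu_k\ge c_r>0$ would contradict (3b). This gives (1).

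Conversely, let $f\in\mathcal F$ satisfy (4). Put

$$V_r=\max\{\mu_k-c_r,0\},\qquad\text{so that}\qquad c_r+V_r-\mu_k=\max\{c_r-\mu_k,0\}.$$

By (4), the first quantity vanishes on available routes and the second on used routes. Since $Q\ge0$ by Lemma 1, and (1) holds, we obtain (3).

Finally, a feasible flow satisfying (4) is a UEIP. A UEIP satisfies (4) when $\mu_k$ is the largest cost of a used route of class $k$, or zero if there is none. ∎

Feng et al. allow $\mu_k$ in (4) to be any real number. This makes no difference, since a negative $\mu_k$ can be replaced by zero.

### 3.2 Existence

**Kakutani's theorem** (Kakutani, 1941). *Let $Z\subset\mathbb R^m$ be nonempty, compact and convex. Let $\Phi$ assign to each $z\in Z$ a nonempty convex set $\Phi(z)\subseteq Z$, and suppose that the graph of $\Phi$ is closed. Then $z\in\Phi(z)$ for some $z\in Z$.*

**Theorem 2 (Existence).** *Suppose the costs are continuous on $\mathcal P$. Then there is an $f\in\mathcal P$ such that*

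1. *the capacity constraints (2) hold;*
2. *no used route costs more than an available route of the same class;*
3. *every class with an available route is fully served.*

*Under Assumption 2, this flow is a UEIP. Under Assumptions 1 and 2, NCP (3) has a solution.*

*Proof.* For $f\in\mathcal P$, let $\Phi(f)$ be the set of all $g\in\mathcal P$ that obey the following rules for every $k$ and $r\in\mathcal R_k$:

- **(a)** if $Q_r(f)<0$, then $g_r=0$;
- **(b)** if $Q_s(f)>0$ and $c_s(f)<c_r(f)$ for some $s\in\mathcal R_k$, then $g_r=0$;
- **(c)** if $Q_s(f)>0$ for some $s\in\mathcal R_k$, then $\sum_{r'\in\mathcal R_k}g_{r'}=d_k$.

The set $\Phi(f)$ is nonempty: put the whole demand of each class on a cheapest available route, and assign nothing to a class that has no available route. It is convex, because each rule imposes a linear equation on $g$.

The graph of $\Phi$ is closed, because each rule applies on an open set of flows $f$. Indeed, let $f^n\to f$ and $g^n\to g$ with $g^n\in\Phi(f^n)$. A rule that applies at $f$ applies at $f^n$ for all large $n$, so its equation holds for those $g^n$ and hence for $g$.

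Kakutani's theorem gives $f\in\Phi(f)$. Rule (a) and Lemma 1 give property 1, while rules (b) and (c) are properties 2 and 3.

Under Assumption 2, a class that is not fully served would have an available route, contrary to property 3. Thus $f$ is a UEIP. The last assertion follows from Theorem 1. ∎

**Remark 1.** Allowing unserved demand plays the role of the outside option in Harks et al. (2024). For flow-independent costs, properties 1–3 are closely related to the fractional stable hypergraph matchings that Aharoni and Fleiner (2003) obtain from Scarf's lemma.

**Remark 2.** A tool of the strength of Kakutani's theorem is to be expected, because the existence statement implies Brouwer's theorem by a standard argument (cf. Uzawa, 1962). Take one class of demand 1 whose routes use separate vehicles of capacity 2, so that $\mathcal F$ is a simplex. Given a continuous map $T:\mathcal F\to\mathcal F$, put $c_r(f)=2+f_r-T_r(\pi f)$, where $\pi$ is the projection onto $\mathcal F$. At a UEIP, the numbers $f_r-T_r(f)$ sum to zero, are minimal on used routes, and are nonpositive on unused routes. They therefore all vanish.

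### 3.3 The role of the assumptions

Feng et al. assume that, at every $f\in\mathcal F$, costs are positive and each class has an available route. Their existence proofs also use continuity. They apply both assumptions at flows not yet known to lie in $\mathcal F$. Positivity is used to exclude a flow exceeding the demand, and availability to exclude a flow falling short of it. Neither assumption can be confined to $\mathcal F$.

**Example 1 (Positivity).** Take a single route with demand 1, capacity 3 and cost $2-f$. The cost is positive on $\mathcal F=\{1\}$. Yet $(f,\mu,V)=(2,0,0)$ solves (3) and is infeasible, so the equivalence fails.

Availability on $\mathcal F$ holds vacuously when $\mathcal F$ is empty. It is insufficient even when $\mathcal F$ is nonempty.

**Example 2 (Availability).** The time axis is $\{0,10,20,30\}$. There are two lines, each with one run of capacity 1.

- Line 1 leaves $S_1$ at time 10, calls at $S_2$ at 20, and reaches $S_3$ at 30. Its riding arcs are $e_1$ and $e_2$.
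- Line 2 leaves $S_4$ at time 10 and reaches $S_5$ at 20. Its riding arc is $e_3$.

Destination $D_1$ is reached from $S_2$ or $S_5$, and $D_2$ from $S_3$ or $S_5$, with zero walking time. There are three classes of demand 1, and cost equals travel time.

| Class | OD pair | Walk to Line 1 | Walk to $S_4$ | Riding arcs of the two routes |
|---|---|---|---|---|
| 1 | $(o_1,D_1)$ | 2, to $S_1$ | 1 | $\{e_1\}$, $\{e_3\}$ |
| 2 | $(o_2,D_2)$ | 1, to $S_1$ | 3 | $\{e_1,e_2\}$, $\{e_3\}$ |
| 3 | $(o_3,D_2)$ | 11, to $S_2$ | 2 | $\{e_2\}$, $\{e_3\}$ |

Only passengers starting at time 0 catch a vehicle, so the table lists all routes. Total demand and total riding capacity both equal 3, so a feasible flow cannot use the route with two riding arcs. Hence $\mathcal F$ is a single flow, with classes 1, 2 and 3 on $e_1$, $e_3$ and $e_2$, respectively.

At this flow, Line 2 is available from $o_1$ and $o_3$, whose passengers reach $S_4$ before class 2. Line 1 is available from $o_2$, whose passengers reach $S_1$ before class 1 and have on-board priority at $S_2$. Every OD pair therefore has an available route at every feasible flow. However, class 3 pays 30 while Line 2 is available at cost 20. There is no UEIP, and by Theorem 1 the NCP (3) has no solution.

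Thus Proposition 2 of Feng et al. is false as literally worded. Assumption 2 is our correction. It requires availability at the kind of flow where their proof invokes it, namely one that may leave demand unserved.

**Remark 3.** Theorem 2 covers any other correction that justifies this step of their proof. The step needs an available route for each class at an arbitrary solution of their truncated problem. The flow of Theorem 2 is such a solution. To see this, set $\mu_k$ at its upper bound for each class that is not fully served, and take the unserved demand as the multiplier of that bound. Choose the other $\mu_k$ and all $V_r$ as in Theorem 1, and set the remaining multipliers to zero. Any such correction therefore gives each class an available route at our flow, which is then a UEIP by property 3.

Assumption 2 also follows from two natural readings of their condition. In the first, feasibility refers to demand alone. In the second, availability means room on every vehicle used.

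**Proposition 1.** *Assumption 2 holds in either of the following cases.*

*(i) Each class has an available route at every flow satisfying (1).*

*(ii) The set $\mathcal F$ is nonempty, and at every $f\in\mathcal F$ each class has a route with no full riding arc.*

*Proof.* Let $g\in\mathcal P$ satisfy (2). Since $Q$ is nonincreasing, it suffices to find a flow $f\ge g$ at which each class has an available route. In case (i), add the unserved demand to arbitrary routes.

In case (ii), use compactness to choose $t\in[0,1]$ and $f\in\mathcal F$ with $f\ge tg$ and $t$ maximal. For each class, pick a route with no full riding arc under $f$. These routes are available at $f$. Form $h$ from $g$ by adding the unserved demand to them.

On a riding arc that is full under $f$, the flows $h$ and $g$ have the same load, which is within capacity. Hence $(1-\varepsilon)f+\varepsilon h\in\mathcal F$ for small $\varepsilon>0$. This flow is at least $(t+\varepsilon(1-t))g$, so maximality forces $t=1$. ∎

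## 4 The Refined Formulation

Feng et al. call a route $s$ *available relative to* $r$ if $q_A>0$ for all $A\in\mathcal A_s\setminus\mathcal A_r$. A feasible flow is a *refined UEIP* if no used route $r$ costs more than a route of its class that is available relative to $r$.

To find such flows, they attach a variable $v_A$ to each priority arc and put

$$\hat c_r(f,v)=c_r(f)+\sum_{A\in\mathcal A_r}v_A.$$

Their arc-level NCP is

$$0\le f_r\ \perp\ \hat c_r(f,v)-\mu_k\ge0,\tag{5a}$$

$$0\le\mu_k\ \perp\ \sum_{s\in\mathcal R_k}f_s-d_k\ge0,\tag{5b}$$

$$0\le v_A\ \perp\ q_A(f)\ge0,\tag{5c}$$

for all classes $k$, routes $r\in\mathcal R_k$ and priority arcs $A$. We treat $v$ as the choice of a price-setting player, as in Arrow and Debreu (1954).

**Theorem 3.** *Under Assumptions 1 and 2, NCP (5) has a solution.*

*Proof.* Choose $M$ larger than every route cost on $\mathcal P$. Let $Z$ consist of the pairs $(f,v)$ with $f\in\mathcal P$ and $0\le v_A\le M$ for all $A$. Put $\mu_k(f,v)=\min_{r\in\mathcal R_k}\hat c_r(f,v)$. Let $\Phi(f,v)$ be the set of all $(g,w)\in Z$ obeying these rules:

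- **(a′)** if $r\in\mathcal R_k$ and $\hat c_r(f,v)>\min\{\mu_k(f,v),M\}$, then $g_r=0$;
- **(b′)** if $\mu_k(f,v)<M$, then $\sum_{r\in\mathcal R_k}g_r=d_k$;
- **(c′)** if $q_A(f)>0$, then $w_A=0$; if $q_A(f)<0$, then $w_A=M$.

To obey them, put each class with $\mu_k<M$ on a route minimizing $\hat c_r$, assign nothing to the other classes, and choose $w$ by (c′). Each rule again imposes a linear equation under an open condition. As before, Kakutani's theorem gives $(f,v)\in\Phi(f,v)$.

A route with $Q_r<0$ contains an arc with $v_A=M$, so it has $\hat c_r>M$ and is unused. Lemma 1 now gives (2) and $q\ge0$, and (c′) gives (5c).

An available route has $\hat c_r=c_r<M$, so its class is fully served by (b′). By Assumption 2, every class is therefore fully served. Since $\mu_k>0$, this gives (5b). Finally, (a′) and the definition of $\mu_k$ give (5a). ∎

For completeness we include the link with refined equilibria. The argument is that of Feng et al. (their Proposition 4).

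**Proposition 2.** *Under Assumption 1, the flow of any solution of (5) is a refined UEIP.*

*Proof.* The sum $V_r=\sum_{A\in\mathcal A_r}v_A$ vanishes on available routes. Hence $(f,\mu,V)$ solves (3), and $f\in\mathcal F$ by Theorem 1. Let $r\in\mathcal R_k$ be used and let $s\in\mathcal R_k$ be available relative to $r$. Then $v$ vanishes on $\mathcal A_s\setminus\mathcal A_r$, so $V_s\le V_r$. Therefore $c_s\ge\mu_k-V_s\ge\mu_k-V_r=c_r$. ∎

Since a solution of (5) yields one of (3), Example 2 shows that Proposition 5 of Feng et al. needs the same correction as their Proposition 2.

## 5 Conclusion

Existence in Nguyen et al.'s model rests on two facts. Each way of violating equilibrium is detected by strict inequalities, and an overloaded vehicle always carries a route of negative available capacity. With continuous costs, these facts and Kakutani's theorem give a capacity-respecting flow from which no passenger can profitably deviate. Assumption 2 is needed only to ensure that this flow serves everyone. The argument is not constructive, so it does not supply a convergent algorithm for large networks.
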